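# Minimax estimation of sparse volatility matrices with asynchronous change-points

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We estimate the current volatility matrix of $p$ assets from $T$ independent Gaussian return vectors. The matrix has at most $s$ non-zero entries per row, and each asset has its own change-points. Let $n_{(1)}\le\dots\le n_{(p)}$ be the ordered times since the assets last changed. The known interval-wise rate in the operator norm is $s(\log p/n_{(1)})^{1/2}$. For eigenvalues bounded above and away from zero, we show that the minimax rate is

$$\max_{1\le j\le p}\left[\frac{s\log p+s^2\log\{1+(j\log p)^{1/2}/s\}}{n_{(j)}}\right]^{1/2}.$$

This holds for every configuration of the times, provided that $p$ is large, $2\le s\le p^{1/2-\eta}$ for a fixed $\eta>0$, $\log T\le p$, and the rate is below a small constant. The gain over the known rate can be a factor of $s^{1/2}$. The rate is attained, for the matrix and its inverse, by an exhaustive-search estimator that knows neither $s$ nor the change-points. If only the variances are bounded, then under the same provisos the minimax rate is the known rate with $n_{(1)}$ replaced by the harmonic mean of the $s$ shortest times. That rate is attained in polynomial time when $s$ is known. We impose no condition on the sizes of the jumps or of the non-zero entries.

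*Some key words:* Adaptive estimation; Change-point; High dimensionality; Minimax rate; Sparsity; Thresholding; Volatility matrix.

## 1. INTRODUCTION

Portfolio selection in the manner of Markowitz (1952) needs the current covariance matrix of asset returns, together with its inverse. Two difficulties arise: there are many assets, and old observations may no longer describe the present. Sparsity addresses the first. For $n$ stationary observations and $s$ non-zero entries per row, thresholding has operator norm error of order $s(\log p/n)^{1/2}$ (Bickel & Levina, 2008), and this is optimal in the sparse regime (Cai & Zhou, 2012).

Fryzlewicz (2013) treats both difficulties in a model where each variance and correlation is piecewise constant, with its own jumps. His Theorem 1 gives the rate $s(\log p/n)^{1/2}$ on an interval of $n$ observations over which the entire matrix is constant. The interval must be dyadic and of length polynomial in $T$, and $p$ must be at most polynomial in $T$. The neighbouring jumps and the non-zero correlations must also be sufficiently large.

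Related work also measures the available information by a single sample size. Chen et al. (2013) and Chen & Leng (2016) threshold kernel estimates with a common bandwidth. Xu et al. (2020), Wang et al. (2021) and Lin & Poignard (2026) segment the series under conditions on the spacing and size of the jumps. For incomplete stationary data, the minimax rates of Cai & Zhang (2016) depend on the smallest number of joint observations of a pair of variables.

In a large portfolio, however, a change in one asset ends the common interval of constancy, even if all other assets have long stable histories. In this work, we determine how much those histories are worth. Theorem 1 bounds the error in terms of the whole sequence of times since the assets last changed. Theorem 2 gives matching lower bounds for each such sequence, under the provisos in the Summary. For example, if $j$ assets changed $n$ observations ago, the others have long histories and the eigenvalues are bounded, then the squared error is of order $s(j\log p)^{1/2}/n$ for $\log p\le j\le s^2/\log p$. To our knowledge, these rates are new.

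Several of our tools are borrowed. Windows are chosen by the method of Lepski (1990), a version of which Härdle et al. (2003) apply to volatility. The ratio form of our comparisons and the use of polarization follow Fryzlewicz (2013). The final selection is a minimum distance rule (Yatracos, 1985), with directions computed from an independent subsample as in Wang et al. (2021).

Thresholds below the universal level appear in Collier et al. (2017) for sparse linear functionals. They also appear in Deshpande & Montanari (2016) for spiked covariance matrices, together with Gaussian concentration on a good event. Our dyadic decomposition of a test vector is in the spirit of Friedman et al. (1989), and the lower bound starts from the Gaussian mixture calculation of Cai & Zhou (2012).

## 2. THE MULTIVARIATE MODEL

Let $X_t\sim N(0,\Sigma_t)$ $(t=1,\dots,T)$ be independent vectors of dimension $p\ge3$, with $\Sigma_t=\{c_{i,l}(t)\}$. The target is the current matrix $\Sigma=\Sigma_T=(c_{i,l})$, and $\bar c=\max_ic_{i,i}>0$. A symmetric matrix is *$s$-sparse* if each row has at most $s$ non-zero entries. Thus $s$ is the $c_0(p)$ of Fryzlewicz (2013).

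We call $n\in\{1,\dots,T\}^p$ an *age vector* if, for all $i$ and $l$,

$$c_{i,l}(t)=c_{i,l}\quad\text{whenever}\quad T-t<\min(n_i,n_l).\tag{1}$$

Its ordered components are $n_{(1)}\le\dots\le n_{(p)}$.

Every piecewise constant model has age vectors. Charge each jump in a marginal volatility to the asset concerned, and each jump in a correlation to either of its two assets. Then let $n_i$ count the observations since the last jump charged to asset $i$. Our bounds apply to any such allocation, and hence to the best one. If the whole matrix is constant over the last $N$ observations, one may take $n_i=N$ for all $i$.

Apart from (1), the upper bounds assume nothing about the earlier matrices. In particular, these need not be sparse.

## 3. ESTIMATION OF THE VOLATILITY MATRIX $\Sigma$

### 3·1. *Methodology and theory*

Fix $\alpha\in(0,1/2]$ and put $L=\log\{p\log_2(2T)/\alpha\}$. Define

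$$\phi(j)=sL+s^2\log\{1+(jL)^{1/2}/s\},$$

$$R_1(n)=\Big\{sL\sum_{j=1}^s\frac1{n_{(j)}}\Big\}^{1/2},\qquad R_2(n)=\max_{1\le j\le p}\Big\{\frac{\phi(j)}{n_{(j)}}\Big\}^{1/2}.$$

For a matrix $W$, we write $\|W\|$ for the operator norm, $\|W\|_F$ for the Frobenius norm and $W_{Y,K}$ for a submatrix. We use two further norms. The first, $\|W\|_\square$, is the maximum of $u^{\mathrm T}Ww$ over sign vectors $u$ and $w$. The second, $\|W\|_{(s)}$, is the largest Frobenius norm obtainable by keeping at most $2s$ entries in each row and each column. Soft thresholding, $\psi_\lambda(z)=\mathrm{sign}(z)(|z|-\lambda)_+$, acts entrywise.

Let $\mathcal M$ be the set of powers of two in $[256L,T/2]$. For $m\in\mathcal M$, let $S_m$ be the average of $X_tX_t^{\mathrm T}$ over $t=T,T-2,\dots,T-2m+2$. Let $S'_m$ be the average over $t=T-1,T-3,\dots,T-2m+1$. The estimator has four steps.

*Step 1.* For a vector $v$, let $\hat m$ be the largest $m\in\mathcal M$ such that

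$$|v^{\mathrm T}(S_m-S_{m'})v|\le32(L/m')^{1/2}\,v^{\mathrm T}S_{m'}v\quad\text{for all }m'\in\mathcal M,\ m'\le m.$$

Put $\hat\theta(v)=v^{\mathrm T}S_{\hat m}v$. Define $\hat\theta'(v)$ in the same way from the matrices $S'_m$.

*Step 2.* With $e_i$ the coordinate vectors, put $\hat c_{i,l}=\{\hat\theta(e_i+e_l)-\hat\theta(e_i-e_l)\}/4$. Given $s$, let $N_i$ index the $s$ largest values of $|\hat c_{i,l}|$ in row $i$. The matrix $\tilde\Sigma_s$ has entry $\hat c_{i,l}$ if $l\in N_i$ and $i\in N_l$, and zero otherwise.

*Step 3.* Given $s$ and $\Lambda>0$, consider pairs $(M,\mu)$ with $M$ an $s$-sparse matrix and $\mu\in\mathcal M^p$. A *block* for $\mu$ consists of a window $m\in\mathcal M$, integers $1\le j\le k\le6p$ with $\phi(j)\le m$, and sets $Y,K\subseteq\{i:\mu_i\ge m\}$ with $|Y|\le j$ and $|K|\le k$. For a block, put

$$Z=m^{1/2}\Lambda^{-1}(S_m-M)_{Y,K},\qquad\kappa=\frac ks\Big(\frac Lj\Big)^{1/2},\qquad\lambda(x)=C_0\log^{1/2}(e+x).$$

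The pair is *accepted* if every block satisfies

$$\|Z\|\le C_1(kL)^{1/2}\quad\text{if }\kappa\le1,\tag{2}$$

$$\|\psi_{\lambda(k/s)}(Z)\|_{(s)}\le C_1(kL)^{1/2}\quad\text{if }\kappa>1,\tag{3}$$

$$\|\psi_{\lambda(\kappa)}(Z)\|_\square\le C_1sj\quad\text{if }1<\kappa^4\le k/s.\tag{4}$$

Here $C_0$ and $C_1$ are absolute constants, fixed in Lemma 3. Choose measurably an accepted pair that minimizes $R_2(\mu)$, and call its matrix $\bar\Sigma_{s,\Lambda}$. If no pair is accepted, put $\bar\Sigma_{s,\Lambda}=0$.

*Step 4.* Let $\hat c$ be the largest diagonal entry of $S_{\min\mathcal M}$. Let $\mathcal C$ contain all $\tilde\Sigma_s$ and $\bar\Sigma_{s,\Lambda}$, where $s=1,\dots,p$ and $\Lambda$ is an integer power of two in $[\hat c/2,4p\hat c]$. For each pair of candidates, take a unit eigenvector of their difference whose eigenvalue has the largest modulus. Let $V$ be the set of these vectors, and define

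$$\hat\Sigma=\arg\min_{M\in\mathcal C}\max_{v\in V}|v^{\mathrm T}Mv-\hat\theta'(v)|.$$

Step 3 rests on the following observation. Two $s$-sparse matrices differ in at most $2sj$ entries of a block. Thresholding their residuals at level $\lambda$ therefore alters their difference by at most $4sj\lambda$ in total, while removing most of the noise. The useful level depends on the shape of the block, and can be well below $L^{1/2}$.

Throughout, $C$ denotes an absolute constant whose value may change.

**THEOREM 1.** *Assume that*

*(i) $\Sigma$ is $s$-sparse;*

*(ii) $n$ is an age vector with $n_{(1)}\ge1024L$.*

*Then the following statements hold with probability at least $1-\alpha$.*

*(a) We have*

$$\|\tilde\Sigma_s-\Sigma\|\le C\bar cR_1(n),\qquad\|\hat\Sigma-\Sigma\|\le C\big\{\bar cR_1(n)+\|\Sigma\|(L/n_{(1)})^{1/2}\big\}.$$

*The second bound also holds if Step 3 is omitted.*

*(b) If $R_2(n)\le1/4$, then*

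$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max_{1\le j\le p}\left[\frac{sL+s^2\log\{1+(jL)^{1/2}/s\}}{n_{(j)}}\right]^{1/2}.$$

*(c) If $\lambda_{\min}(\Sigma)\ge\epsilon_0>0$ and one of these bounds is at most $\epsilon_0/2$, then the corresponding estimator is positive definite. Its inverse differs from $\Sigma^{-1}$, in the operator norm, by at most $2\epsilon_0^{-2}$ times that bound.*

Since $\|\Sigma\|\le s\bar c$, both bounds in (a) are at most $Cs\bar c(L/n_{(1)})^{1/2}$. At the right end of an interval of constancy, they therefore recover the rates in parts (b) and (c) of Theorem 1 of Fryzlewicz (2013), up to constants and the $\log\log T$ term in $L$.

The interval need not be dyadic and may have logarithmic length. The dimension may grow faster than any power of $T$, and the jumps and non-zero entries may be arbitrarily small. We do not claim part (a) of that theorem, on exact recovery of the zeros and constancy of the estimator, which uses the conditions we have dropped.

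When the ages differ, the rates improve. We have $R_1(n)=s(L/\bar n)^{1/2}$, where $\bar n$ is the harmonic mean of $n_{(1)},\dots,n_{(s)}$. For bounded $\|\Sigma\|$, part (b) can give a further polynomial gain; see §5.

### 3·2. *Optimality of the rates*

Call a sequence $\Sigma_1,\dots,\Sigma_T$ an *$s$-sparse path* if all its members are $s$-sparse with unit diagonal.

**THEOREM 2.** *For each $\eta\in(0,1/2)$ there are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $2\le s\le p^{1/2-\eta}$ and $n\in\{1,\dots,T\}^p$, and compute $R_1$ and $R_2$ with $L=\log p$. Let $\check\Sigma$ be any estimator.*

*(a) There is an $s$-sparse path, having a permutation of $n$ as an age vector, for which*

$$\mathrm{pr}\big[\|\check\Sigma-\Sigma\|\ge c\min\{1,R_1(n)\}\big]\ge1/3.$$

*(b) There is an $s$-sparse path, having $n$ itself as an age vector and all eigenvalues in $[1/2,3/2]$, for which*

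$$\mathrm{pr}\big[\|\check\Sigma-\Sigma\|\ge c\min\{1,R_2(n)\}\big]\ge1/3.$$

*Statement (b) also holds for the estimation of $\Sigma^{-1}$.*

Take $\alpha=1/4$ and $\log T\le p$, so that $L$ is of order $\log p$. If either rate is at most $1/32$, assumption (ii) of Theorem 1 holds automatically. In the range of Theorem 2, and whenever the rate concerned is at most $1/32$, it follows that $R_1(n)$ is minimax for bounded variances and $R_2(n)$ is minimax for bounded eigenvalues.

In Theorem 2(b) the estimator may know $s$ and the age of each asset, whereas $\hat\Sigma$ knows neither. Adaptation to these quantities therefore costs only a constant factor.

## 4. COMPUTATION AND ONLINE USE

Steps 1, 2 and 4 take time polynomial in $p$ and $T$, and suffice for Theorem 1(a). Step 3 is an exhaustive search. We do not know whether $R_2(n)$ is attainable in polynomial time, and we have not optimized the constants.

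The procedure can be run at every time $t$ on $X_1,\dots,X_t$. If $\alpha$ is replaced by $\alpha/T$, Theorem 1 holds simultaneously at all times at which its assumptions are met.

## 5. EXAMPLES

Suppose that $j$ assets have age $N$, that all others have age at least $sN$, and that $L\le s$. The table gives the orders of the squared rates, multiplied by $N$.

| Number of changed assets | Common interval | $R_1$ | $R_2$ |
|---|---|---|---|
| $1\le j\le L$ | $s^2L$ | $sjL$ | $sL$ |
| $L\le j\le s^2/L$ | $s^2L$ | $s\min(j,s)L$ | $s(jL)^{1/2}$ |
| $s^2/L\le j\le p$ | $s^2L$ | $s^2L$ | $s^2\log(2jL/s^2)$ |

At $j=s$, the rate $R_2$ is smaller than the other two by a factor of order $(sL)^{1/4}$.

Suppose instead that one asset changes every $N$ observations, so that $n_{(j)}=jN$. Then $R_2(n)$ is of order $(sL/N)^{1/2}$. For bounded eigenvalues, consistency holds if $N/(sL)\to\infty$. The bound based on a common interval needs $N/(s^2L)\to\infty$.

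## A. PROOFS

We use the following standard facts, together with Bernstein's inequality and the Gaussian Poincaré inequality $\mathrm{var}f(G)\le E\|\nabla f(G)\|_F^2$.

(F1) We have $\mathrm{pr}\{|\chi_m^2/m-1|>2(x/m)^{1/2}+2x/m\}\le2e^{-x}$ (Laurent & Massart, 2000).

(F2) Let $S$ be the sample second moment matrix of $m$ independent $N(0,\Gamma)$ vectors of dimension $k$, with $\|\Gamma\|\le1$. Then $\|S-\Gamma\|\le C[\{(k+x)/m\}^{1/2}+(k+x)/m]$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1).

(F3) Let $G$ be a standard Gaussian matrix. Suppose that the restriction of $f$ to a set $E$ is $\ell$-Lipschitz in the Frobenius norm, and that $\mathrm{pr}\{G\in E,f(G)\le b\}\ge1/2$. Then $\mathrm{pr}\{G\in E,f(G)>b+\ell(2x)^{1/2}\}\le e^{-x}$. This is the Gaussian isoperimetric inequality applied to $E\cap\{f\le b\}$ (Boucheron et al., 2013, Ch. 10).

Lemmas 1–3 assume (i) and (ii) of Theorem 1. Let $\mu_i^*$ be the largest element of $\mathcal M$ with $2\mu_i^*\le n_i$. It exists by (ii), and $\mu_i^*>n_i/4$.

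**LEMMA 1.** *Let $v$ be fixed, let $\theta=v^{\mathrm T}\Sigma v$, and let $m^*\in\mathcal M$ satisfy $m^*\le\mu_i^*$ whenever $v_i\ne0$. With probability at least $1-2\alpha p^{-9}$,*

$$|\hat\theta(v)-\theta|\le56\,\theta(L/m^*)^{1/2},\qquad|v^{\mathrm T}S_{\min\mathcal M}v-\theta|\le\theta/2.$$

*The same holds for the second subsample.*

*Proof.* Put $\delta_m=8(L/m)^{1/2}\le1/2$. By (1), $v^{\mathrm T}S_mv$ is distributed as $\theta\chi_m^2/m$ for $m\le m^*$. By (F1) with $x=9L$, we have $|v^{\mathrm T}S_mv-\theta|\le\delta_m\theta$ for all such $m$, except with probability $2|\mathcal M|e^{-9L}\le2\alpha p^{-9}$.

On this event, for $m'\le m^*$,

$$|v^{\mathrm T}(S_{m^*}-S_{m'})v|\le2\delta_{m'}\theta\le4\delta_{m'}v^{\mathrm T}S_{m'}v.$$

Hence $\hat m\ge m^*$. Comparing $\hat m$ with $m^*$ in Step 1 gives $|\hat\theta(v)-\theta|\le4\delta_{m^*}(3\theta/2)+\delta_{m^*}\theta$. □

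**LEMMA 2.** *Put $\tau_i=56\bar c(L/\mu_i^*)^{1/2}$. If $|\hat c_{i,l}-c_{i,l}|\le\tau_i+\tau_l$ for all $i$ and $l$, then $\|\tilde\Sigma_s-\Sigma\|\le C\bar cR_1(n)$.*

*Proof.* The matrix $\Delta=\tilde\Sigma_s-\Sigma$ is $2s$-sparse. Let $J_i$ be the support of row $i$ of $\Sigma$. Since $|J_i|\le|N_i|$, there is an injection $\pi_i:J_i\setminus N_i\to N_i\setminus J_i$. For $l\in J_i\setminus N_i$,

$$|c_{i,l}|\le|\hat c_{i,\pi_i(l)}|+\tau_i+\tau_l\le2\tau_i+\tau_l+\tau_{\pi_i(l)}.$$

Put $B_{i,l}=\tau_lI(\Delta_{i,l}\ne0)$ and $B'_{i,l}=\tau_{\pi_i(l)}I(l\in J_i\setminus N_i)$. Then, entrywise, $|\Delta|\le2(B+B^{\mathrm T})+B'+B'^{\mathrm T}$.

Both $B$ and $B'$ have at most $2s$ non-zero entries per column. Their squared row norms are at most $2H$, where $H$ is the sum of the $s$ largest $\tau_i^2$. By the Cauchy–Schwarz inequality,

$$\|Bx\|_2^2\le2H\sum_i\sum_{l:B_{i,l}\ne0}x_l^2\le4sH\|x\|_2^2,$$

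and likewise for $B'$. Thus $\|\Delta\|\le C(sH)^{1/2}\le C\bar cR_1(n)$. □

**LEMMA 3.** *There are absolute constants $C_0$ and $C_1$ such that, for fixed $\Lambda\ge\|\Sigma\|$, the pair $(\Sigma,\mu^*)$ is accepted with probability at least $1-\alpha/2$.*

*Proof.* Rescale so that $\Lambda=1$. Fix $m\in\mathcal M$ and let $U=\{i:\mu_i^*\ge m\}$. By (1), the observations in $S_m$, restricted to $U$, can be written as the rows of $X=G\Sigma_{U,U}^{1/2}$ with $G$ standard Gaussian. The map $G\mapsto X$ is 1-Lipschitz. Write $x_i$ for column $i$ of $X$, and $X_K$ for the columns in $K$.

For given $k$, the number of blocks, counted together with sign vectors on $Y$ and $K$, is at most $k(2p+1)^{2k}\le e^{5kL}$. A family of bounds, each failing with probability at most $2e^{-12kL}$, therefore holds simultaneously except with probability $4e^{-7L}$. We use four such families. Summed over $m$, their failure probability is at most $16\alpha p^{-7}\le\alpha/2$. In particular, the events $E_1$ and $E_2$ below have probability at least $3/4$.

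Since $m\ge\phi(j)\ge sL+\min\{s(jL)^{1/2},s^2\}/2$ and $j\le k$, every block satisfies

$$sL\le m,\qquad kL\le2\max(\kappa,\kappa^2)\,m.\tag{A1}$$

*Proof of (2).* Let $E_1$ be the event that the bound in (F2), with $x=12|K|L$, holds on every non-empty $K\subseteq U$. Applying it to $Y\cup K$ and using (A1) proves (2). On $E_1$ we also have $\|X_K\|^2\le C(m+|K|L)$ for all $K\subseteq U$.

*Two preliminary bounds.* From now on let $\kappa>1$. For two realizations $G$ and $\tilde G$ in $E_1$,

$$Z_{i,l}-\tilde Z_{i,l}=m^{-1/2}\{(x_i-\tilde x_i)^{\mathrm T}x_l+\tilde x_i^{\mathrm T}(x_l-\tilde x_l)\}.$$

Sum the squares of the first term along rows, and those of the second along columns. A full row or column involves at most $k$ columns of the data matrix. In the norm $\|\cdot\|_{(s)}$ it involves at most $2s$. By (A1),

$$\|Z-\tilde Z\|_F\le C\kappa\|G-\tilde G\|_F,\qquad\|Z-\tilde Z\|_{(s)}\le C\|G-\tilde G\|_F.\tag{A2}$$

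Bernstein's inequality gives $\mathrm{pr}(|Z_{i,l}|>y)\le2\exp\{-\min(y^2,ym^{1/2})/C\}$. For $x\in\{\kappa,k/s\}$ we have $1\le\log(e+x)\le CL\le Cm$. Hence, for $C_0\ge2$ and $y\ge0$,

$$\mathrm{pr}\{|Z_{i,l}|>\lambda(x)/2+y\}\le2\exp[-\{C_0\log(e+x)+y\}/C].$$

Integrating, and fixing $C_0$ large enough, we obtain

$$E\{\psi_{\lambda(x)/2}(Z_{i,l})^2\}\le(e+x)^{-4}.\tag{A3}$$

*Proof of (3).* Let $f=\|\psi_{\lambda(k/s)}(Z)\|_{(s)}$. By (A3), $Ef^2\le jk(s/k)^2=kL/\kappa^2\le kL$, so $\mathrm{pr}\{f>2(kL)^{1/2}\}\le1/4$. By (A2), $f$ is $C$-Lipschitz on $E_1$. Now (F3) with $x=12kL$ proves (3).

*Proof of (4).* Let $1<\kappa^4\le k/s$ and $\lambda=\lambda(\kappa)$. The function $\|\psi_{\lambda/2}(Z)\|_F$ has second moment at most $jk\kappa^{-4}$ and is $C\kappa$-Lipschitz on $E_1$. Its square bounds the number of entries with $|Z_{i,l}|>\lambda$, because $\lambda\ge2$. Thus (F3) gives a third family of bounds,

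$$\#\{(i,l):|Z_{i,l}|>\lambda\}\le Q,\qquad Q=C(jk\kappa^{-4}+\kappa^2kL).$$

Let $E_2$ be the part of $E_1$ on which all of them hold.

Fix sign vectors $u$ and $w$, and now let $f=u^{\mathrm T}\psi_\lambda(Z)w$. For two realizations in $E_2$, the thresholded matrices differ in at most $2Q$ entries. By the Cauchy–Schwarz inequality and (A2), $f$ is Lipschitz on $E_2$ with constant $\ell=C\kappa Q^{1/2}$. Since $kL=\kappa^2s^2j/k$,

$$\ell(kL)^{1/2}\le C\{k(jL)^{1/2}/\kappa+\kappa^2kL\}=C(sj+\kappa^4s^2j/k)\le Csj.\tag{A4}$$

It remains to locate $f$. If $c_{i,l}=0$, then $Z_{i,l}$ is symmetrically distributed and $E\psi_\lambda(Z_{i,l})=0$. There are at most $sj$ other entries, so $|Ef|\le sj$ by (A3). Almost everywhere, $\|\nabla f\|_F\le(jk/m)^{1/2}(\|X_Y\|+\|X_K\|)$. The Poincaré inequality, (F2) and (A1) give

$$\mathrm{var}f\le Cjk(1+k/m)\le Cjk\kappa^2=Cs^2j^2\kappa^4/(kL)\le Cs^2j^2.$$

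By Chebyshev's inequality, $f\le Csj$ with probability at least $3/4$. Applying (F3) on $E_2$ with $x=12kL$, and using (A4), gives the fourth family. This proves (4) once $C_1$ is large enough. □

**LEMMA 4.** *Suppose that $(M,\mu)$ and $(M',\mu')$ are accepted for the same $s$ and $\Lambda$, and that $R_2(\mu)$ and $R_2(\mu')$ are at most $\rho\le1/2$. Then $\|M-M'\|\le C\Lambda\rho$.*

*Proof.* Take $\Lambda=1$. Put $\Delta=M-M'$, and choose a unit vector $u$ with $|u^{\mathrm T}\Delta u|=\|\Delta\|$. Order the indices in three ways: by increasing $\mu_i$, by increasing $\mu'_i$, and by decreasing $|u_i|$. Let $u_{(r)}$ be the $r$th largest $|u_i|$.

For $a=0,\dots,\lfloor\log_2p\rfloor$, let $Y_a$ contain the indices whose smallest rank in the three orderings lies in $[2^a,2^{a+1})$. These sets partition $\{1,\dots,p\}$. Put

$$j_a=6\cdot2^a,\qquad m_a=\min\{\mu_{(2^a)},\mu'_{(2^a)}\},\qquad\beta_a=j_a^{1/2}u_{(2^a)}.$$

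Then $|Y_0\cup\dots\cup Y_a|\le j_a$ and $\sum_a\beta_a^2\le12$. For $i\in Y_b$ and $b\ge a$, we have $|u_i|\le\beta_bj_b^{-1/2}$ and $\min(\mu_i,\mu'_i)\ge m_a$. Concavity of the logarithm gives

$$\phi(j_a)\le3\phi(2^a)\le3\rho^2m_a\le m_a.\tag{A5}$$

For $a\le b$, therefore, $(m,j,k,Y,K)=(m_a,j_a,j_b,Y_a,Y_b)$ is a block for both pairs.

Let $t_{a,b}=|u_{Y_a}^{\mathrm T}\Delta_{Y_a,Y_b}u_{Y_b}|$, so that $\|\Delta\|\le2\sum_{a\le b}t_{a,b}$. The two residual matrices on this block satisfy $Z'-Z=m^{1/2}\Delta_{Y_a,Y_b}$, which has at most $2sj$ non-zero entries. For every $\lambda$,

$$|(Z'_{i,l}-Z_{i,l})-\{\psi_\lambda(Z'_{i,l})-\psi_\lambda(Z_{i,l})\}|\le2\lambda I(\Delta_{i,l}\ne0).\tag{A6}$$

Put $\gamma_{a,b}^2=s^2(j/k)\log(1+\kappa^2)$. We claim that

$$t_{a,b}\le C\beta_a\beta_bm_a^{-1/2}\gamma_{a,b}+r_{a,b},\tag{A7}$$

where $r_{a,b}=0$ except in the third of the following cases.

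If $\kappa\le1$, use (2) and $kL=s^2(j/k)\kappa^2\le2\gamma_{a,b}^2$.

If $1<\kappa^4\le k/s$, then (4) and (A6) give $t_{a,b}\le\beta_a\beta_b(jkm)^{-1/2}\{2C_1sj+4sj\lambda(\kappa)\}$, which implies (A7).

If $\kappa>1$ and $\kappa^4>k/s$, take $\lambda=\lambda(k/s)\le C\log^{1/2}(1+\kappa^2)$ in (A6). This gives (A7) with

$$r_{a,b}=m_a^{-1/2}\sum_{i\in Y_a,\ l\in Y_b,\ \Delta_{i,l}\ne0}|u_i||u_l|\{|\psi_\lambda(Z_{i,l})|+|\psi_\lambda(Z'_{i,l})|\}.$$

We first sum the remainders. Fix $b$ and $m$, and merge those $Y_a$ for which $(a,b)$ is in the third case and $m_a=m$. If $a^*$ is the largest such $a$, the merged set and $Y_b$ form a block with $j=j_{a^*}$, $k=j_b$ and $\kappa>1$. The threshold $\lambda(k/s)$ is the same for all merged sets, so (3) applies to them jointly. The Cauchy–Schwarz inequality gives

$$\sum_{a\le b}r_{a,b}\le\Big(\sum_{\Delta_{i,l}\ne0}u_i^2\Big)^{1/2}\Big(\sum_b\frac{\beta_b^2}{j_b}\sum_{m\in\mathcal M,\ m\ge m_0}\frac{4C_1^2j_bL}m\Big)^{1/2}\le C\Big(\frac{sL}{m_0}\Big)^{1/2}\le C\rho.$$

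By (A5), the other terms in (A7) sum to at most $C\rho\sum_{a\le b}\beta_a\beta_bW_{a,b}$, where $W_{a,b}=\gamma_{a,b}\phi(j_a)^{-1/2}$. To bound $W_{a,b}$, put

$$z=(jL)^{1/2}/s,\qquad h(j)=\max\{j,s(j/L)^{1/2}\},\qquad y=k/h(j).$$

If $z\le1$, then $\kappa=y$ and $\phi(j)\ge s^2z/2$, so $W_{a,b}^2\le2y^{-1}\log(1+y^2)$. If $z>1$, then $y\ge1$ and $\kappa=yz$, so

$$W_{a,b}^2\le\frac{\log(1+y^2z^2)}{y\log(1+z)}\le\frac{2+3\log y}y.$$

In both cases $W_{a,b}\le C\min(y^{1/2},y^{-1/4})$, with $y=j_b/h(j_a)$. The sequences $j_b$ and $h(j_a)$ increase by a factor of at least $2^{1/2}$ at each step. The triangular matrix $W$ thus has bounded row and column sums, and hence bounded operator norm. Since $\sum_a\beta_a^2\le12$, the lemma follows. □

*Proof of Theorem 1.* There are at most $3p^2$ candidates, so $|V|\le5p^4$. Apply Lemma 1 to all vectors $e_i\pm e_l$. Conditionally on the first subsample, apply it also to $\hat\theta'(v)$ for $v\in V$, with $m^*=\mu_{(1)}^*$. The total failure probability is at most $12\alpha p^{-5}\le\alpha/2$. Apply Lemma 3 with $\Lambda^*$, the smallest integer power of two that is at least $\|\Sigma\|$. We work on the intersection of these events.

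Polarization gives the hypothesis of Lemma 2, and hence the first bound in (a). Next,

$$\delta:=\max_{v\in V}|\hat\theta'(v)-v^{\mathrm T}\Sigma v|\le112\|\Sigma\|(L/n_{(1)})^{1/2}.$$

For every $M\in\mathcal C$, the definitions of $V$ and $\hat\Sigma$ give

$$\|\hat\Sigma-M\|=\max_{v\in V}|v^{\mathrm T}(\hat\Sigma-M)v|\le2\max_{v\in V}|v^{\mathrm T}Mv-\hat\theta'(v)|\le2\|M-\Sigma\|+2\delta.$$

Therefore

$$\|\hat\Sigma-\Sigma\|\le3\min_{M\in\mathcal C}\|M-\Sigma\|+2\delta.\tag{A8}$$

Taking $M=\tilde\Sigma_s$ completes (a), with or without Step 3.

For (b), Lemma 1 gives $\bar c/2\le\hat c\le3\bar c/2$. Since $\bar c\le\Lambda^*\le2p\bar c$, the value $\Lambda^*$ occurs in Step 4. The pair $(\Sigma,\mu^*)$ is accepted, and $R_2(\mu^*)\le2R_2(n)\le1/2$. The pair chosen in Step 3 has no larger value of $R_2$. Lemma 4 therefore gives $\|\bar\Sigma_{s,\Lambda^*}-\Sigma\|\le C\|\Sigma\|R_2(n)$. As $L/n_{(1)}\le R_2(n)^2$, (A8) proves (b).

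Part (c) follows from Weyl's inequality and the identity $M^{-1}-\Sigma^{-1}=M^{-1}(\Sigma-M)\Sigma^{-1}$. □

For the lower bounds, KL denotes Kullback–Leibler divergence. If $\Gamma$ and $\Gamma'$ have eigenvalues in $[1/2,3/2]$, then

$$\mathrm{KL}\{N(0,\Gamma),N(0,\Gamma')\}\le2\|\Gamma-\Gamma'\|_F^2,\tag{A9}$$

because $x-1-\log x\le(x-1)^2$ for $x\ge1/3$.

**LEMMA 5.** *Let $j,k,d,D$ be positive integers with $d\le j/4$ and $kd\le jD/4$, and let $\epsilon^2dD\le1/4$. There is a random $j\times k$ zero-one matrix $A$, with column sums $d$ and row sums at most $D$, that has the following property. Let $P$ be the marginal law of $m$ vectors which, given $A$, are independent, centred and Gaussian with covariance matrix*

$$\begin{pmatrix}I&\epsilon A\\ \epsilon A^{\mathrm T}&I\end{pmatrix}.$$

*Let $P_0$ be their law when $\epsilon=0$. Then $\mathrm{KL}(P,P_0)\le2kd^2j^{-1}\{\exp(4m\epsilon^2)-1\}$.*

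*Proof.* Fill the columns in turn, inserting one unit entry at a time. Choose its row uniformly among the rows that have sum below $D$ and are unused in the current column. At most $kd/D+d\le j/2$ rows are excluded. Each row is thus chosen with conditional probability at most $2/j$. Also $\|\epsilon A\|\le\epsilon(dD)^{1/2}\le1/2$.

Let $q$, $q'$ and $q_0$ be the centred Gaussian densities with covariance matrices $I+\Delta$, $I+\Delta'$ and $I$. If $\|\Delta\|,\|\Delta'\|\le1/2$, Gaussian integration gives $\int qq'/q_0=\det(I-\Delta\Delta')^{-1/2}$. With $A'$ an independent copy of $A$, Jensen's inequality therefore gives

$$\exp\{\mathrm{KL}(P,P_0)\}\le E\det(I-\epsilon^2AA'^{\mathrm T})^{-m}.$$

Condition on $A$, and build $A'$ from the zero matrix as above. Inserting entry $(i,l)$ multiplies the quantity under the expectation by $(1-\epsilon^2B_{i,l})^{-m}$. Here $B=(I-\epsilon^2AA'^{\mathrm T})^{-1}A$ is evaluated just before the insertion.

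The matrix $\epsilon^2AA'^{\mathrm T}$ is non-negative, with row and column sums at most $1/4$. The Neumann series shows that $0\le B_{i,l}\le2$ and $\sum_iB_{i,l}\le2d$. Since $\epsilon^2B_{i,l}\le1/2$, convexity gives

$$(1-\epsilon^2B_{i,l})^{-m}\le\exp(2m\epsilon^2B_{i,l})\le1+\tfrac12B_{i,l}\{\exp(4m\epsilon^2)-1\}.$$

The conditional expectation of each multiplier is thus at most $1+(2d/j)\{\exp(4m\epsilon^2)-1\}$. Iterating over the $kd$ insertions proves the lemma. □

*Proof of Theorem 2.* Here $L=\log p$, and $c$ and $c_1$ are small positive constants depending only on $\eta$. Label the assets so that $n_1\le\dots\le n_p$. It suffices to prove each probability bound on average over a finite family of paths.

*Part (b).* We use the following scheme twice. Given $j\le p^{1-\eta}$ and $k\le2p^{1-\eta}$, put $Y=\{1,\dots,j\}$ and $m=n_j$. Outside $Y$, form $k$ disjoint groups of $g=\lfloor p/(2k)\rfloor$ assets. Choose $\xi_r$ uniformly from group $r$, independently over $r$.

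Let $\Sigma_t=I$ for $t\le T-m$. Afterwards, place the cross-covariance matrix $\epsilon A$ between $Y$ and $(\xi_1,\dots,\xi_k)$. Here $A$ is a zero-one matrix independent of $\xi$, with row sums at most $D=s-1$ and column sums $d\le D$, and $\epsilon^2dD\le1/4$. The path is $s$-sparse, with eigenvalues in $[1/2,3/2]$. Only entries with an index $i\in Y$ change, and $m\ge n_i$ for such $i$. Hence $n$ is an age vector.

On group $r$, the vector $j^{-1/2}\Sigma1_Y$ equals $\epsilon dj^{-1/2}e_{\xi_r}$. Define $\hat\xi_r$ by taking the vector of this form nearest to $j^{-1/2}\check\Sigma1_Y$ on that group. Then

$$\|\check\Sigma-\Sigma\|^2\ge\frac{\epsilon^2d^2}{2j}\,\#\{r:\hat\xi_r\ne\xi_r\}.$$

Suppose that, for each $\xi$, the law of the data has divergence at most $2c_1kL$ from the law with $\Sigma_t\equiv I$. This bounds the mutual information between $\xi$ and the data. At most $2^kg^{k/2}$ values of $\xi$ lie within Hamming distance $k/2$ of a given one. Fano's inequality for approximate recovery (Duchi & Wainwright, 2013) shows that at least $k/2$ coordinates are wrong with probability at least

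$$1-\frac{2c_1kL+\log2}{(k/2)\log(g/4)}\ge\frac12.$$

The last inequality holds for small $c_1$ and large $p$, since $g\ge p^\eta/8$. With probability at least $1/2$, therefore,

$$\|\check\Sigma-\Sigma\|^2\ge k\epsilon^2d^2/(4j).\tag{A10}$$

First take $j=d=1$ and $k=D$, let $A$ be a row of ones, and put $\epsilon^2=\min\{1/(4D),c_1L/(2m)\}$. The divergence condition follows from (A9). The right-hand side of (A10) is at least $c\min(1,sL/n_1)$.

Next let $s\ge9$ and $16L\le j\le p^{1-\eta}$. Take $A$ from Lemma 5, with

$$d=\big\lfloor\min\{(jL)^{1/2},D/4\}\big\rfloor,\qquad k=\Big\lfloor\frac{jD}{4d}\Big\rfloor,\qquad\epsilon^2=\min\Big\{\frac1{4dD},\ \frac1{4m}\log\Big(1+\frac{c_1jL}{d^2}\Big)\Big\}.$$

Then $d\le j/4$ and $j\le k\le\max(2j,sj^{1/2})\le2p^{1-\eta}$. Lemma 5 gives the divergence condition, and the right-hand side of (A10) is at least $\epsilon^2dD/32$.

Put $z=(jL)^{1/2}/s$. Then $d$ is of order $s\min(z,1)$, and $jL/d^2\ge\max(1,z^2)$. It follows that

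$$\epsilon^2dD\ge c\min\{1,s^2\log(1+z)/n_j\}.$$

These two constructions cover every term of $R_2(n)^2$. Indeed, if $s\le8$ or $j<16L$, then $\phi(j)\le CsL$. If $j>p^{1-\eta}$, then $s^2\log(1+z)/n_j$ is at most a multiple, depending only on $\eta$, of its value at $j=\lfloor p^{1-\eta}\rfloor$, because $s\le p^{1/2-\eta}$. Choosing the construction with the largest bound proves (b) for $\Sigma$.

Given an estimator $\check\Omega$ of $\Sigma^{-1}$, let $\check\Sigma$ be the current matrix in our finite family whose inverse is nearest to $\check\Omega$. Then $\|\check\Sigma-\Sigma\|\le(9/2)\|\check\Omega-\Sigma^{-1}\|$, which gives the bound for the inverse.

*Part (a).* Put $h=\lfloor s/2\rfloor$. Let $Y$ be a set of $h$ assets whose returns coincide at all times. Outside $Y$, form $h$ groups of $g=\lfloor p/(2h)\rfloor$ assets, and choose $\xi_1,\dots,\xi_h$ as before.

During the last $n_r$ observations, give asset $\xi_r$ covariance $\epsilon_r$ with each member of $Y$. All variances are one, and all remaining covariances are zero. Here $\epsilon_r^2=\omega c_1L/n_r$, where $\omega\le1$ is as large as possible subject to $\sum_r\epsilon_r^2\le1/4$.

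This path is $s$-sparse. Any permutation of $n$ that assigns $n_r$ to $\xi_r$ for every $r\le h$ is an age vector. After all but one member of $Y$ are deleted, the eigenvalues lie in $[1/2,3/2]$.

Conditionally on the other coordinates of $\xi$, (A9) bounds the divergence between two values of $\xi_r$ by $8n_r\epsilon_r^2\le8c_1L$. By Fano's inequality, any estimator of $\xi_r$ errs with probability at least $1-(8c_1L+\log2)/\log g\ge1/2$. Decoding from $h^{-1/2}\check\Sigma1_Y$ as before gives

$$\|\check\Sigma-\Sigma\|^2\ge\frac h2\sum_{r=1}^h\epsilon_r^2I(\hat\xi_r\ne\xi_r).$$

The right-hand side has mean at least half its maximum value. It is therefore at least a quarter of that maximum with probability at least $1/3$. Finally, $h\ge s/3$ and $\sum_{r\le h}n_r^{-1}\ge\frac13\sum_{r\le s}n_r^{-1}$, so $h\sum_r\epsilon_r^2\ge c\min\{1,R_1(n)^2\}$. □
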